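# Gentlest ascent dynamics off the Grassmann manifold: index-free flows and a sharp Kantorovich theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The projector form of the gentlest ascent dynamics couples a reflected gradient flow with a matrix Riccati equation whose solutions can drift away from the Grassmann manifold. This paper asks what the system computes when its matrix variable is not a projector. Every nondegenerate critical point, whatever its Morse index, is shown to carry exactly one stable equilibrium. Started from half the identity matrix, with no information about the index or the eigenvectors, the flow converges to a critical point whenever $2M\|\nabla f(\mathbf x_0)\|\,\|\nabla^2f(\mathbf x_0)^{-1}\|^2\le1$, where $M$ is a Lipschitz constant of the Hessian on an explicit ball. This Kantorovich condition is sharp. It involves neither the dimension, the largest eigenvalue, nor the relaxation rate. A version in terms of Ritz values holds for the standard dynamics on the manifold. The proofs rest on a family of invariant matrix cones. A linearly implicit scheme that preserves these cones converges under the same condition for every sequence of step sizes not tending to zero, and it becomes Newton's method as the steps grow.

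**Key words.** gentlest ascent dynamics, high-index saddle point, matrix Riccati equation, Oja flow, matrix sign function, Kantorovich theorem

**MSC codes.** 37N30, 65H10, 65L20, 65F60

## 1. Introduction.

Saddle points organize an energy landscape. They mark the passes between metastable states, and those of higher index connect the passes to one another. A dynamical method for finding them must decide in which directions to climb and in which to descend. This decision is usually delegated to the user, who supplies the Morse index $k$ and an approximation of the unstable subspace.

Let $f\in C^3(\mathbb R^n)$, and write $\mathbf g=\nabla f$ and $H=\nabla^2f$. The gentlest ascent dynamics (GAD) of E and Zhou [5] reflects $-\mathbf g$ along an evolving direction. Chu and Lin [1] extend it to index $k$ by means of the Oja flow,

$$
\dot{\mathbf x}=-(I-2UU^\top)\mathbf g(\mathbf x),\qquad \dot U=-\gamma(I-UU^\top)H(\mathbf x)U, \tag{1.1}
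$$

where $U$ has $k$ orthonormal columns. We have inserted a relaxation rate $\gamma>0$, which is $1$ in [1]. The matrix $P=UU^\top$ obeys the Riccati system

$$
\dot{\mathbf x}=-(I-2P)\mathbf g(\mathbf x),\qquad \dot P=\gamma(2PHP-HP-PH). \tag{1.2}
$$

The double bracket flow of [1] and the high-index saddle dynamics (HiSD) of [14] also reduce to (1.2) when $P$ is a projector. Chu and Lin observe that numerical solutions of (1.2) drift away from the identity $P^2=P$, and they set the Riccati form aside for this reason. Yet (1.2) makes sense for every symmetric $P$. Where does the drift lead, and what happens if we leave the Grassmann manifold on purpose?

The main contribution of this paper is to show that, off the manifold, the system can determine the index by itself. We single out the *neutral start* $P(0)=\frac12I$ and prove the following, for every $\gamma>0$.

1. The neutral trajectory converges to a critical point if $2M\|\mathbf g(\mathbf x_0)\|\,\|H(\mathbf x_0)^{-1}\|^2\le1$ and $H$ is $M$-Lipschitz on the Kantorovich ball. If the inequality is strict, then $\operatorname{trace}P(t)$ tends to the index. Under any weaker inequality, a critical point need not exist (Theorem 4.2).
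2. If $\mathbf x^*$ is a critical point, $\mu=\|H(\mathbf x^*)^{-1}\|^{-1}$, and $H$ is $M$-Lipschitz within distance $\rho$ of $\mathbf x^*$, then the neutral trajectory converges to $\mathbf x^*$ from any distance less than $\min\{\rho,\,2\mu/(\sqrt5M)\}$ (Corollary 4.5).
3. The neutral trajectory converges from every point of a compact component of a sublevel set of $\|\mathbf g\|$ on which $H$ is invertible and $\|D^3f\|\,\|\mathbf g\|\,\|H^{-1}\|^2<2\gamma$ (Theorem 4.6).

Each result also covers suitable projectors as starting values, and so improves what is known on the manifold. Levitt and Ortner [8] introduced the sublevel sets in item 3. They proved convergence of the index-1 GAD there for sufficiently large $\gamma$ and a sufficiently accurate initial direction. The best explicit basin that we know for the coupled system (1.1) is due to Shi, Zhang, Zheng, and Zhu [11, Theorem 4.2]. If the moduli of the Hessian eigenvalues lie in $[\mu,L]$, their radius is less than $\mu^2/(16\sqrt k\,LM)$. For the same initial frames, Corollary 4.5 removes the factor $\sqrt k\,L/\mu$. Radii free of $L$ were available when exact eigenvectors are supplied at every instant [9, 11]. In the same idealized setting, Zhao [15] notes that $\dot{\mathbf x}=-\operatorname{sign}(H)\mathbf g$ is locally stable at every nondegenerate critical point. The system (1.2) needs no eigenvectors or matrix functions.

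The rest of the paper proceeds as follows. Section 2 identifies the matrix cones that the flow preserves. Section 3 classifies the equilibria and explains the drift. Section 4 contains the three convergence theorems. Section 5 gives a discretization for which the first of them survives at arbitrarily large step sizes, followed by examples that test the constants and show that global convergence fails in general.

## 2. Mechanism of the Riccati flow.

It is convenient to work with $W:=I-2P$, which is the Householder reflector when $P$ is a projector. Then (1.2) reads

$$
\dot{\mathbf x}=-W\mathbf g(\mathbf x),\qquad \dot W=\gamma\,(H-WHW), \tag{2.1}
$$

and the neutral start is $W_0=0$. On reflectors, this form of the equation also appears in [4]. Throughout, $W$, $J$, and $A$ denote symmetric matrices, norms are Euclidean or spectral, and $\sigma(A)$ is the smallest singular value. We set

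$$
J\circ W:=\tfrac12(JW+WJ),\qquad\text{so that}\qquad\langle\mathbf u,(J\circ W)\mathbf u\rangle=\langle J\mathbf u,W\mathbf u\rangle .
$$

If $H$ is frozen, the neutral start gives $W(t)=\tanh(\gamma tH)$. Thus $P(t)=(I+e^{2\gamma tH})^{-1}$ is a Fermi–Dirac matrix that cools toward the unstable projector, a device familiar in electronic structure theory [3]. The difficulty in (2.1) is that $H$ moves while $W$ is still undecided, and the two do not commute. Two identities control this interaction.

**Lemma 2.1.** *Let $H(t)$ be continuous and symmetric, and let $\dot W=\gamma(H-WHW)$. Let $Y(t,\tau)$ be the transition matrix of $\dot{\mathbf y}=-\gamma WH\mathbf y$.*

1. *We have $I-W(t)^2=Y(t,0)(I-W_0^2)Y(t,0)^\top$.*
2. *If $J(t)$ is of class $C^1$, then $N:=J\circ W$ satisfies*
$$
N(t)=Y(t,0)N(0)Y(t,0)^\top+\int_0^tY(t,\tau)R(\tau)Y(t,\tau)^\top d\tau, \tag{2.2}
$$
*where*
$$
R:=\gamma\,(J\circ H)+\gamma\,W(J\circ H)W+\dot J\circ W. \tag{2.3}
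$$

*Proof.* For $D=I-W^2$, direct expansion gives $\dot D=-\gamma(WHD+DHW)$. Next,

$$
WHN+NHW=\tfrac12(JWHW+WHWJ)+W(J\circ H)W,
$$

so $\dot N=-\gamma(WHN+NHW)+R$. Both claims follow by variation of constants. ∎

By the first identity, the sets $\{W^2=I\}$ and $\{\|W\|\le1\}$ are invariant. Moreover, $\frac{d}{dt}\|\mathbf y\|^2=-2\gamma\langle\mathbf y,(H\circ W)\mathbf y\rangle$, and hence

$$
H\circ W\succeq0\ \text{ on }[0,t]\quad\Longrightarrow\quad\|I-W(t)^2\|\le\|I-W_0^2\|. \tag{2.4}
$$

For the second identity, suppose that $N(0)\succeq0$, $R\succeq cI$ with $c\ge0$, and $\gamma\|WH\|\le C$ on $[0,t]$. Since $\sigma(Y(t,\tau))\ge e^{-C(t-\tau)}$, we obtain

$$
N(t)\succeq c\,e^{-2C}\min\{t,1\}\,I. \tag{2.5}
$$

Taking $J$ constant yields the principle behind all our convergence results.

**Theorem 2.2.** *If $J\circ W_0\succeq0$ and $J\circ H(\tau)\succeq0$ for $0\le\tau\le t$, then $J\circ W(t)\succeq0$. If, in addition, $t>0$ and $J\circ H(\tau)\succ0$ on $[0,t]$, then $J\circ W(t)\succ0$.*

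The cones $\{W:J\circ W\succeq0\}$ have a simple geometric meaning. For orthogonal projectors $P$ and $Q$,

$$
(I-2Q)\circ(I-2P)=I-2(P-Q)^2 .
$$

This matrix is semidefinite exactly when $\|P-Q\|\le\sin\frac\pi4$. The angle $\frac\pi4$, which separates ascent from descent in [1], therefore reappears as the aperture of an invariant cone. A projector lies in some of these cones and not in others, so it can be a wrong guess. The neutral start is the vertex of all of them.

To allow for the motion of $H$, we intersect the cones over a ball of matrices $J$. For $m\ge0$, define

$$
\mathcal K(A,m):=\{W:\ \langle A\mathbf u,W\mathbf u\rangle\ge m\|\mathbf u\|\,\|W\mathbf u\|\ \text{ for all }\mathbf u\in\mathbb R^n\}.
$$

**Lemma 2.3.** *The sets $\mathcal K(A,m)$ have the following properties.*

1. *$W\in\mathcal K(A,m)$ if and only if $J\circ W\succeq0$ for every $J$ with $\|J-A\|\le m$.*
2. *$\mathcal K(A,m)$ is a convex cone that contains the inverses of its invertible members. It contains $A$ if $\sigma(A)\ge m$.*
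3. *If $0\le m'\le m-\|A-A'\|$, then $\mathcal K(A,m)\subset\mathcal K(A',m')$.*
4. *In Lemma 2.1, if $W_0$ and all $H(\tau)$, $0\le\tau\le t$, lie in $\mathcal K(A,m)$, then so does $W(t)$.*

*Proof.* The "only if" part of item 1 is the Cauchy–Schwarz inequality. Conversely, let $W\mathbf u\ne0$. Choose a symmetric orthogonal $Q$, either a Householder reflector or the identity, that maps $\mathbf u/\|\mathbf u\|$ to $W\mathbf u/\|W\mathbf u\|$. The choice $J=A-mQ$ gives the defining inequality.

Convexity and item 3 follow from item 1, and so does item 4 by Theorem 2.2. Inversion amounts to the substitution $\mathbf u=W^{-1}\mathbf v$. Finally, $\|A\mathbf u\|^2\ge\sigma(A)\|\mathbf u\|\,\|A\mathbf u\|$. ∎

Convex cones of Lyapunov inequalities that are closed under inversion, and their relation to the matrix sign function, were studied by Cohen and Lewkowicz [2]. What we add is their use along a moving Hessian, with $m$ measuring how far it may move.

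## 3. Leaving the Grassmann manifold.

### 3.1. Equilibrium points.

The algebraic Riccati equation $H=WHW$ has many symmetric solutions. At a nondegenerate critical point, only one of them is stable.

**Theorem 3.1.** *Let $(\mathbf x^*,W^*)$ be an equilibrium of (2.1) at which $H_*:=H(\mathbf x^*)$ is invertible. Then $\mathbf g(\mathbf x^*)=0$. The equilibrium is exponentially stable if $W^*=\operatorname{sign}H_*$, and it is unstable otherwise.*

*Proof.* Since $W^*H_*W^*=H_*$, the matrix $W^*$ is invertible, so $\mathbf g(\mathbf x^*)=0$. The Jacobian is then block triangular, with diagonal blocks

$$
\boldsymbol\xi\mapsto-W^*H_*\boldsymbol\xi,\qquad Z\mapsto-\gamma(W^*H_*Z+ZH_*W^*). \tag{3.1}
$$

Because $(W^*H_*)^2=H_*^2\succ0$, the eigenvalues of $W^*H_*$ are real and nonzero. If one is negative, the equilibrium is unstable. Otherwise $W^*H_*$ is the unique square root of $H_*^2$ with positive eigenvalues [6, Theorem 1.29]. Hence $W^*H_*=|H_*|$, that is, $W^*=\operatorname{sign}H_*$. In this case (3.1) has the eigenvalues $-|\lambda_i|$ and $-\gamma(|\lambda_i|+|\lambda_j|)$, where the $\lambda_i$ are the eigenvalues of $H_*$. ∎

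The drift can now be interpreted. Suppose that a spectral projector includes an eigenvector $\mathbf v$ with eigenvalue $\lambda>0$, or omits one with $\lambda<0$. Then $Z=\mathbf v\mathbf v^\top$ is normal to the manifold and grows at the rate $2\gamma|\lambda|$. At the correct projector, every perturbation decays. Thus, at such equilibria, drift is the signal of a misassigned direction. The related instability of the Stiefel manifold under an indefinite Oja flow is discussed in [12].

### 3.2. Oja flow with surplus columns.

The passage from (1.1) to (1.2) does not use orthonormality. We may therefore leave the manifold while storing only an $n\times p$ matrix, simply by shrinking the initial frame. An upper bound on the index then suffices.

**Corollary 3.2.** *Let $\mathbf x^*$ be a nondegenerate critical point of index $k$, and let the orthonormal columns of $V_-$ span its unstable eigenspace. Suppose that $U_0\in\mathbb R^{n\times p}$ satisfies $\|U_0\|<1$ and $\operatorname{rank}(V_-^\top U_0)=k$. Then, for all $\mathbf x_0$ in a neighborhood of $\mathbf x^*$ depending on $U_0$, the solution of (1.1) satisfies $\mathbf x(t)\to\mathbf x^*$ and $U(t)U(t)^\top\to V_-V_-^\top$.*

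*Proof.* The basin of the stable equilibrium in Theorem 3.1 is open, so it suffices to treat $\mathbf x_0=\mathbf x^*$. The Hessian is then constant. Differentiation verifies the classical closed form (compare [13])

$$
I-P(t)=(I+G(t))^{-1},\qquad G(t)=e^{-\gamma tH_*}P_0(I-P_0)^{-1}e^{-\gamma tH_*}.
$$

Partition all matrices according to $H_*=\operatorname{diag}(\Lambda_-,\Lambda_+)$. From $0\preceq P\preceq G$ we get $P_{++}\to0$, and hence $P_{+-}\to0$. By the Schur complement formula, the inverse of $(I-P)_{--}$ dominates

$$
G_{--}-G_{-+}G_{+-}=e^{-\gamma t\Lambda_-}\big(G_{--}(0)-o(1)\big)e^{-\gamma t\Lambda_-}.
$$

The rank condition gives $G_{--}(0)\succ0$. The smallest eigenvalue of this matrix therefore tends to infinity, and $P_{--}\to I$. ∎

For $p\ge k$, the rank condition holds for almost every $U_0$. By contrast, an orthonormal frame with $p>k$ columns can never shed the surplus.

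## 4. Convergence analysis.

We now replace unspecified neighborhoods by explicit regions. The following lemma identifies the limit in each case.

**Lemma 4.1.** *Let a solution of (2.1) exist for all $t\geq0$, with $W$ bounded and $\mathbf x(t)\to\mathbf x^*$. Suppose that $H_*=H(\mathbf x^*)$ is invertible and $\liminf_{t\to\infty}\lambda_{\min}(H_*\circ W(t))\ge0$. Then $W(t)\to\operatorname{sign}H_*$ and $\mathbf g(\mathbf x^*)=0$.*

*Proof.* Put $S=\operatorname{sign}H_*$ and $\Delta=W-S$. Since $H_*=SH_*S$,

$$
\dot\Delta=-\gamma\big(\Delta|H_*|+WH_*\Delta\big)+o(1).
$$

We have $\operatorname{trace}(\Delta WH_*\Delta)=\operatorname{trace}(\Delta(H_*\circ W)\Delta)\ge-o(1)$, so

$$
\tfrac12\tfrac{d}{dt}\|\Delta\|_F^2\le-\gamma\sigma(H_*)\|\Delta\|_F^2+o(1).
$$

Hence $\Delta\to0$ and $\dot{\mathbf x}\to-S\mathbf g(\mathbf x^*)$. This limit must vanish because $\mathbf x(t)$ converges. ∎

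### 4.1. A Kantorovich theorem.

The first result uses data at the starting point and does not presuppose a critical point. Its majorant is the one that Kantorovich devised for Newton's method; see [10].

**Theorem 4.2.** *Let $\mu,M>0$ and $\eta:=\|\mathbf g(\mathbf x_0)\|>0$ satisfy*

$$
\sigma(H(\mathbf x_0))\ge\mu,\qquad 2M\eta\le\mu^2 . \tag{4.1}
$$

*Put $\delta=\sqrt{\mu^2-2M\eta}$ and $r=(\mu-\delta)/M$. Assume that $H$ is $M$-Lipschitz on the closed ball of radius $r$ about $\mathbf x_0$. Let $W_0\in\mathcal K(H(\mathbf x_0),\mu)$, for instance $W_0=0$. Then, for every $\gamma>0$, the following hold.*

1. *The solution of (2.1) exists for all $t\ge0$. The curve $\mathbf x(t)$ has length at most $r$ and converges to a critical point $\mathbf x^*$.*
2. *If $\delta>0$, then $\mathbf x^*$ is nondegenerate and $W(t)\to\operatorname{sign}H(\mathbf x^*)$. In particular, $\operatorname{trace}P(t)$ tends to the index of $\mathbf x^*$.*
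3. *We have $\|\mathbf g(\mathbf x(t))\|\le\eta\,\cosh(\gamma\delta t)^{-1/\gamma}$.*

*Proof.* Let $s(t)$ be the length of the path up to time $t$, and put

$$
m(t)=\mu-Ms(t),\qquad \phi(s)=\eta-\mu s+\tfrac12Ms^2 .
$$

The number $r$ is the smaller root of $\phi$. Let $[0,T)$ be the maximal interval on which the solution exists and $s(t)<r$. On this interval $m(t)>\delta$. We abbreviate $H(\mathbf x(t))$ to $H(t)$.

Fix $t<T$. For $0\le\tau\le t$, the Lipschitz condition gives

$$
\sigma(H(\tau))\ge m(\tau),\qquad\|H(t)-H(\tau)\|\le m(\tau)-m(t).
$$

By Lemma 2.3, it follows that

$$
H(\tau)\in\mathcal K(H(\tau),m(\tau))\subset\mathcal K(H(t),m(t)). \tag{4.2}
$$

Likewise, $W_0\in\mathcal K(H(t),m(t))$. The last item of that lemma now yields

$$
W(t)\in\mathcal K(H(t),m(t)). \tag{4.3}
$$

In particular $H\circ W\succeq0$, so $W$ is bounded by (2.4).

The gradient solves the linear equation $\dot{\mathbf g}=-HW\mathbf g$ and therefore does not vanish in finite time. By (4.3),

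$$
\frac{d}{dt}\|\mathbf g\|=-\frac{\langle H\mathbf g,W\mathbf g\rangle}{\|\mathbf g\|}\le-m\|W\mathbf g\|=\phi'(s)\,\dot s . \tag{4.4}
$$

Thus $\|\mathbf g\|\le\phi(s)$. If $T$ were finite, the bounded solution would continue past $T$. Then $s(T)=r$ and $\mathbf g(\mathbf x(T))=0$, which is impossible. So $T=\infty$, the length is at most $r$, and $\mathbf x(t)$ has a limit $\mathbf x^*$.

If $m(\infty)=0$, then $s(\infty)=r$ and $\|\mathbf g(\mathbf x^*)\|\le\phi(r)=0$. If $m(\infty)>0$, which is always so when $\delta>0$, then $H(\mathbf x^*)$ is invertible and Lemma 4.1 applies. This proves the first two claims.

For the third, we may assume $\delta>0$, since $\|\mathbf g\|$ is nonincreasing. By (4.2), $H(t)\circ H(\tau)\succ0$ for $\tau\le t$. Theorem 2.2 shows that $H(t)\circ W(t)\succ0$ for $t>0$. Hence the locally Lipschitz function $w(t):=\sigma(W(t))$ is positive for $t>0$.

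Let $t>0$ be a point of differentiability with $w(t)<1$. Choose a unit vector with $W(t)\mathbf u=\epsilon w(t)\mathbf u$, where $\epsilon=\pm1$. The nonnegative function $\|W(\tau)\mathbf u\|-w(\tau)$ vanishes at $\tau=t$, so

$$
\dot w=\epsilon\langle\mathbf u,\dot W\mathbf u\rangle=\gamma(1-w^2)\,\epsilon\langle\mathbf u,H\mathbf u\rangle\ge\gamma\delta(1-w^2).
$$

The last step uses (4.3). By comparison, $w(t)\ge\tanh(\gamma\delta t)$. Then (4.4) gives $\frac d{dt}\|\mathbf g\|\le-\delta\tanh(\gamma\delta t)\|\mathbf g\|$, and integration completes the proof. ∎

On the manifold, membership in the cone is a condition on Ritz values. This gives a computable test for the standard methods.

**Corollary 4.3.** *Let $[U_0,U_\perp]$ be orthogonal, and suppose that*

$$
U_0^\top H(\mathbf x_0)U_0\preceq-\mu I,\qquad U_\perp^\top H(\mathbf x_0)U_\perp\succeq\mu I .
$$

*If $0<2M\eta\le\mu^2$ and $H$ satisfies the Lipschitz condition of Theorem 4.2, then the conclusions of that theorem hold for (1.1) started at $(\mathbf x_0,U_0)$. They therefore hold for the corresponding GAD, HiSD, and double bracket flows.*

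*Proof.* Let $W_0=I-2U_0U_0^\top$. In the given basis, $H(\mathbf x_0)\circ W_0$ is block diagonal, with blocks $-U_0^\top H(\mathbf x_0)U_0$ and $U_\perp^\top H(\mathbf x_0)U_\perp$. Thus $\langle H(\mathbf x_0)\mathbf u,W_0\mathbf u\rangle\ge\mu\|\mathbf u\|^2$. Since $W_0$ is orthogonal, this implies both $W_0\in\mathcal K(H(\mathbf x_0),\mu)$ and $\sigma(H(\mathbf x_0))\ge\mu$. ∎

### 4.2. Invariant balls.

In a stiff problem the gradient may be large even close to a critical point, so that (4.1) fails. We then monitor the distance instead. The hypothesis below only compares $H$ with its value at one point.

**Theorem 4.4.** *Let $A=H(\mathbf z)$ be invertible, let $\omega>0$, and suppose that*

$$
\|A^{-1}(H(\mathbf x)-A)\|\le\omega\|\mathbf x-\mathbf z\|\qquad\text{for }\|\mathbf x-\mathbf z\|\le\rho. \tag{4.5}
$$

*Let $W_0=0$ or $W_0=\operatorname{sign}H(\mathbf x_0)$. Assume one of the following:*

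1. *$\mathbf z$ is a critical point and $\|\mathbf x_0-\mathbf z\|<\min\{\rho,\,2/(\sqrt5\,\omega)\}$;*
2. *$\mathbf z=\mathbf x_0$, $\ \omega\rho\ge\frac45$, and $\omega\|A^{-1}\mathbf g(\mathbf x_0)\|<\frac8{25}$.*

*Then, for every $\gamma>0$, $\mathbf x(t)$ converges exponentially to a nondegenerate critical point $\mathbf x^*$, which is $\mathbf z$ in the first case. The distance $\|\mathbf x(t)-\mathbf x^*\|$ is nonincreasing, and $W(t)\to\operatorname{sign}H(\mathbf x^*)$.*

*Proof.* For a critical point $\mathbf x^*$, define

$$
\bar H(\mathbf x)=\int_0^1H(\mathbf x^*+\theta(\mathbf x-\mathbf x^*))\,d\theta,\qquad\text{so that}\qquad\mathbf g(\mathbf x)=\bar H(\mathbf x)(\mathbf x-\mathbf x^*).
$$

We first find a closed ball $\mathcal B$, centered at some $\mathbf x^*$ and with $\mathbf x_0$ in its interior, on which

$$
\|A^{-1}(H-A)\|\le a,\qquad\|A^{-1}(\bar H-A)\|\le b,\qquad a^2+b^2<1. \tag{4.6}
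$$

In the first case, take $\mathbf x^*=\mathbf z$ and a radius $r$ slightly larger than $\|\mathbf x_0-\mathbf z\|$. Then $a=\omega r$ and $b=\frac12\omega r$ will do.

In the second case, choose $0<r_1<r<2/(5\omega)$ with $\|A^{-1}\mathbf g(\mathbf x_0)\|+\frac12\omega r_1^2\le r_1$. By (4.5), the map $\mathbf x\mapsto\mathbf x-A^{-1}\mathbf g(\mathbf x)$ sends the closed ball of radius $r_1$ about $\mathbf x_0$ into itself. Brouwer's theorem supplies a critical point $\mathbf x^*$ there. On the ball of radius $r$ about $\mathbf x^*$, (4.6) holds with $a=2\omega r$ and $b=\frac32\omega r$.

Now let $\mathbf x,\mathbf y\in\mathcal B$ and $\mathbf u\neq0$. Transposing (4.6) gives $\|(H(\mathbf y)-A)\mathbf u\|\le a\|A\mathbf u\|$, and similarly for $\bar H(\mathbf x)$. The nonzero vectors $H(\mathbf y)\mathbf u$ and $\bar H(\mathbf x)\mathbf u$ therefore make angles of at most $\arcsin a$ and $\arcsin b$ with $A\mathbf u$. These add up to less than $\frac\pi2$. By compactness, there is a $c>0$ with

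$$
\bar H(\mathbf x)\circ H(\mathbf y)\succeq cI\qquad\text{for all }\mathbf x,\mathbf y\in\mathcal B .
$$

We also have

$$
\|W_0\|\le1,\qquad\bar H(\mathbf x)\circ W_0\succeq0\quad\text{for all }\mathbf x\in\mathcal B. \tag{4.7}
$$

This is trivial for $W_0=0$. For $W_0=\operatorname{sign}H(\mathbf x_0)$, apply Theorem 2.2 to the frozen solution $\tanh(\gamma tH(\mathbf x_0))$ and let $t\to\infty$.

Suppose that the trajectory stays in $\mathcal B$ up to time $t$. Apply (2.5) with the constant matrix $J=\bar H(\mathbf x(t))$. We obtain $\bar H(\mathbf x(t))\circ W(t)\succeq c'\min\{t,1\}I$, with $c'>0$ independent of $t$. For $\mathbf e=\mathbf x-\mathbf x^*$, this gives

$$
\tfrac12\tfrac d{dt}\|\mathbf e\|^2=-\langle W\mathbf e,\bar H\mathbf e\rangle\le-c'\min\{t,1\}\|\mathbf e\|^2 .
$$

Hence the trajectory never reaches the boundary of $\mathcal B$, and $\mathbf e\to0$ exponentially. Since $\bar H(\mathbf x(t))\to H(\mathbf x^*)$, Lemma 4.1 gives the limit of $W$. ∎

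The proof uses $W_0$ only through (4.7). This permits a direct comparison with [11], where the initial projector must lie within $\mu/(4L)$ of the exact one in the Frobenius norm.

**Corollary 4.5.** *Let $\mathbf x^*$ be a critical point with unstable projector $P^*$, and let the moduli of the eigenvalues of $H(\mathbf x^*)$ lie in $[\mu,L]$, where $\mu>0$. Let $H$ be $M$-Lipschitz within distance $\rho$ of $\mathbf x^*$. Suppose that $P_0$ is either $\frac12I$ or an orthogonal projector with $\|P_0-P^*\|\le\mu/(4L)$. Then, for every $\gamma>0$, the solution of (1.2) converges to $(\mathbf x^*,P^*)$ whenever*

$$
\|\mathbf x_0-\mathbf x^*\|<\min\Big\{\rho,\ \frac{2\mu}{\sqrt5\,M}\Big\}.
$$

*Proof.* Take $\omega=M/\mu$ in the first case of Theorem 4.4. On $\mathcal B$ we have $\|\bar H-H(\mathbf x^*)\|\le\mu/2$. If $P_0$ is a projector, then $\|W_0-\operatorname{sign}H(\mathbf x^*)\|\le\mu/(2L)$. Therefore $\bar H\circ W_0\succeq(\mu-\frac\mu2-\frac\mu2)I=0$, which is (4.7). ∎

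### 4.3. Sublevel sets of the gradient.

So far, the rate $\gamma$ has played no part in the regions of convergence. A larger rate lets $W$ follow the Hessian over longer distances. Define

$$
\kappa(\mathbf x):=\|D^3f(\mathbf x)\|\,\|\mathbf g(\mathbf x)\|\,\|H(\mathbf x)^{-1}\|^2,
$$

where $\|D^3f(\mathbf x)\|$ is the largest norm of a derivative of $H$ at $\mathbf x$ in a unit direction.

**Theorem 4.6.** *Let $\Omega$ be a compact connected component of $\{\|\mathbf g\|\le\eta\}$ on which $H$ is invertible and $\kappa<2\gamma$. Let $\mathbf x_0\in\Omega$, $\|W_0\|\le1$, and $H(\mathbf x_0)\circ W_0\succeq0$. Then $\mathbf x(t)$ stays in $\Omega$ and converges exponentially to a critical point $\mathbf x^*$, and $W(t)\to\operatorname{sign}H(\mathbf x^*)$.*

*Proof.* Choose a compact neighborhood $\Omega'$ of $\Omega$ on which $\sigma:=\sigma(H)\ge\sigma_0>0$ and $\kappa\le2\gamma\theta$ for some $\theta\in(0,1)$. While $\mathbf x(t)\in\Omega'$, the bound $\|W\|\le1$ gives $\|\dot H\|\le2\gamma\theta\sigma^2$. With $J=H(\mathbf x(t))$ in (2.3),

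$$
\langle\mathbf u,R\mathbf u\rangle\ge\gamma\sigma^2\big(\|\mathbf u\|^2+\|W\mathbf u\|^2-2\theta\|\mathbf u\|\,\|W\mathbf u\|\big)\ge\gamma(1-\theta)\sigma_0^2\|\mathbf u\|^2 .
$$

By (2.5), there is a $c>0$ such that $H\circ W\succeq c\min\{t,1\}I$. Hence

$$
\tfrac12\tfrac d{dt}\|\mathbf g\|^2\le-c\min\{t,1\}\|\mathbf g\|^2 .
$$

The trajectory is thus a connected subset of the sublevel set. It lies in $\Omega$ and never reaches the boundary of $\Omega'$. Both $\mathbf g$ and $\dot{\mathbf x}$ decay exponentially, and Lemma 4.1 applies. ∎

For $W_0=I-2U_0U_0^\top$, the initial condition only requires $H(\mathbf x_0)$ to be negative semidefinite on the span of $U_0$ and positive semidefinite on its orthogonal complement. Theorem 4.6 thus makes both smallness assumptions of [8, Theorem 3] explicit and extends that result to every index.

## 5. Discretization and examples.

### 5.1. A cone-preserving method.

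The preceding analysis suggests that a numerical method should preserve the cones rather than the manifold. Take $\gamma=1$ and split the matrix equation into $\dot W=H$ and $\dot W=-WHW$. For frozen $H$, the first part adds a multiple of $H$ to $W$, and the second adds it to $W^{-1}$. By Lemma 2.3, neither operation leaves the cone. With step sizes $h_j>0$, $H_j=H(\mathbf x_j)$, and $\mathbf g_j=\mathbf g(\mathbf x_j)$, we obtain

$$
\begin{cases}
\widetilde W_j=W_j+h_jH_j,\\
W_{j+1}=(\widetilde W_j^{-1}+h_jH_j)^{-1},\\
\mathbf x_{j+1}=\mathbf x_j-h_jW_{j+1}\mathbf g_j .
\end{cases} \tag{5.1}
$$

One factorization per step suffices, since $W_{j+1}=(I+h_j\widetilde W_jH_j)^{-1}\widetilde W_j$. As $h_j\to0$, this is a first-order discretization of (2.1). As $h_j\to\infty$, we have $h_jW_{j+1}\to H_j^{-1}$, which is Newton's method. The scheme can be viewed as pseudo-transient continuation [7] with an evolving indefinite metric. The Kantorovich condition suffices over the whole range between the two limits.

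**Theorem 5.1.** *Under the hypotheses of Theorem 4.2, the following hold for arbitrary step sizes $h_j>0$.*

1. *The iteration (5.1) is well defined, and $\sum_j\|\mathbf x_{j+1}-\mathbf x_j\|\le r$.*
2. *If $h_j$ does not tend to zero, then the limit of $\mathbf x_j$ is a critical point.*
3. *If $\delta>0$, then*
$$
\|\mathbf g_{j+1}\|\le\frac{\|\mathbf g_j\|}{1+\delta^2h_j^2}+\frac{M}{2\delta^2}\|\mathbf g_j\|^2 .
$$
*In particular, the convergence is quadratic if $h_j\ge\|\mathbf g_j\|^{-1/2}$ as long as $\mathbf g_j\ne0$.*

*Proof.* Put $\mathbf d_j=\mathbf x_{j+1}-\mathbf x_j$, $s_j=\sum_{i<j}\|\mathbf d_i\|$, and $m_j=\mu-Ms_j$. We prove by induction that

$$
s_j\le r,\qquad\sigma(H_j)\ge m_j>0,\qquad W_j\in\mathcal K(H_j,m_j),\qquad\|\mathbf g_j\|\le\phi(s_j). \tag{5.2}
$$

This holds for $j=0$. Assume it for $j$.

By Lemma 2.3, $\widetilde W_j$ lies in $\mathcal K(H_j,m_j)$. It is invertible because $H_j\circ\widetilde W_j\succeq h_jH_j^2\succ0$. The same argument applies to $\widetilde W_j^{-1}+h_jH_j$. Thus $W_{j+1}$ exists and lies in $\mathcal K(H_j,m_j)$.

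Let $\mathbf q_j=\mathbf g_j+H_j\mathbf d_j$. The scheme gives $\mathbf d_j=-h_j\widetilde W_j\mathbf q_j$, and so

$$
\|\mathbf g_j\|\,\|\mathbf q_j\|\ge\langle\mathbf g_j,\mathbf q_j\rangle=\|\mathbf q_j\|^2+h_j\langle H_j\mathbf q_j,\widetilde W_j\mathbf q_j\rangle .
$$

The last term is at least $m_j\|\mathbf q_j\|\,\|\mathbf d_j\|$, and it is also at least $h_j^2m_j^2\|\mathbf q_j\|^2$. Hence

$$
\|\mathbf q_j\|+m_j\|\mathbf d_j\|\le\|\mathbf g_j\|,\qquad(1+h_j^2m_j^2)\|\mathbf q_j\|\le\|\mathbf g_j\| . \tag{5.3}
$$

These inequalities remain true if $\mathbf q_j=0$, for then $\mathbf d_j=0$.

Since $\phi$ is convex and $\phi'(s_j)=-m_j$, we get $\|\mathbf d_j\|\le\phi(s_j)/m_j\le r-s_j$. Since $2M\phi(s_j)=m_j^2-\delta^2$, we also get $m_{j+1}\ge m_j/2>0$. Taylor's theorem and (5.3) give

$$
\|\mathbf g_{j+1}\|\le\|\mathbf q_j\|+\tfrac12M\|\mathbf d_j\|^2\le\phi(s_j)-m_j\|\mathbf d_j\|+\tfrac12M\|\mathbf d_j\|^2=\phi(s_{j+1}). \tag{5.4}
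$$

Finally, $\|H_{j+1}-H_j\|\le m_j-m_{j+1}$. Lemma 2.3 gives $W_{j+1}\in\mathcal K(H_{j+1},m_{j+1})$, and $\sigma(H_{j+1})\ge m_{j+1}$. This completes the induction and proves the first claim.

Let $\mathbf x^*$ be the limit. Both $\mathbf g_j$ and $\mathbf q_j$ tend to $\mathbf g(\mathbf x^*)$. If $m_j\to0$, then $s_j\to r$, and (5.2) shows that $\mathbf g(\mathbf x^*)=0$. Otherwise, the same conclusion follows from the second inequality in (5.3), along a subsequence on which $h_j$ is bounded away from zero. The third claim follows from (5.3), the first inequality in (5.4), and $m_j\ge\delta$. ∎

The scheme does not preserve $W^2=I$, and the proof has no need of it.

### 5.2. Examples.

The following examples are worked out analytically. They show which constants are optimal, and in what sense.

*Example 1.* Let $\mathbf x_0=0$ and

$$
f(\mathbf x)=\eta x_1+\frac M6x_1^3+\frac\mu2\sum_{i=1}^n\epsilon_ix_i^2,\qquad\epsilon_i=\pm1 .
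$$

The Hessian is $M$-Lipschitz, $\sigma(H(0))=\mu$, and $\|\mathbf g(0)\|=\eta$. If $2M\eta>\mu^2$, there is no critical point. If $2M\eta\le\mu^2$, the nearest one is at distance exactly $r$. Thus, in every dimension and for every index, no method can improve either the condition (4.1) or the length bound.

*Example 2.* The constant $2/\sqrt5$ is the largest for which (4.5) makes the balls invariant. Take $\omega=1$, $A=\operatorname{diag}(1,-1)$, $2/\sqrt5<r<1$, and $\mathbf x_0=r\mathbf e_1$. Choose $0<a<r$ and $0<b<r/2$ with $a^2+b^2>1$. Since $\arcsin a+\arcsin b>\frac\pi2$, there are vectors with

$$
\|\mathbf p\|=a,\qquad\|\mathbf q\|=b,\qquad\langle\mathbf e_1+\mathbf p,\mathbf e_1+\mathbf q\rangle<0 .
$$

Put $\zeta=x_1+ix_2$ and $\psi=\operatorname{Re}\big((q_1-iq_2)\zeta^3\big)/(3r)$. Then $\nabla\psi(\mathbf x_0)=r\mathbf q$ and $\|\nabla^2\psi(\mathbf x)\|=2b\|\mathbf x\|/r$. Let $E$ be the traceless symmetric matrix with $E\mathbf e_1=\mathbf p$, so that $\|E\|=a$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-2]$, and equal to $0$ on $[-1,\infty)$. With $\mathbf y=\mathbf x-\mathbf x_0$, define

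$$
f(\mathbf x)=\tfrac12\mathbf x^\top A\mathbf x+\psi(\mathbf x)+\tfrac12\chi(\varepsilon\log\|\mathbf y\|)\,\mathbf y^\top\big(E-\nabla^2\psi(\mathbf x_0)\big)\mathbf y .
$$

On the support of the last term, $H-A$ is a convex combination of $E$ and $\nabla^2\psi(\mathbf x_0)$, up to $o(1)$ as $\varepsilon\to0$. For small $\varepsilon$, (4.5) therefore holds everywhere with $\mathbf z=0$. The neutral trajectory has $\dot{\mathbf x}(0)=0$ and

$$
\tfrac12\tfrac{d^2}{dt^2}\|\mathbf x\|^2\Big|_{t=0}=-\gamma\langle H(\mathbf x_0)\mathbf x_0,\mathbf g(\mathbf x_0)\rangle=-\gamma r^2\langle\mathbf e_1+\mathbf p,\mathbf e_1+\mathbf q\rangle>0 .
$$

It leaves the ball at once.

*Example 3.* The constant $2\gamma$ is the largest for which $\Omega$ is invariant in Theorem 4.6. Let $f=\operatorname{Re}(\frac12\zeta^2+\frac16\zeta^3)$ and $F=\zeta+\frac12\zeta^2$. Then

$$
\|\mathbf g\|=|F|,\qquad\sigma(H)^2=|1+2F|,\qquad\|D^3f\|=1 .
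$$

For $0<\eta<\frac12$, the maximum of $\kappa$ on $\{|F|\le\eta\}$ is $\eta/(1-2\eta)$. It is attained at $\mathbf x_0=(\sqrt{1-2\eta}-1,0)^\top$. Start there with the reflector $W_0=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$. At $t=0$ we have $H\circ W=0$ and $\dot H=-\eta W_0$. By Lemma 2.1,

$$
\tfrac d{dt}(H\circ W)\Big|_{t=0}=\big(2\gamma(1-2\eta)-\eta\big)I .
$$

If the maximum of $\kappa$ exceeds $2\gamma$, then $\|\mathbf g\|$ increases initially and the trajectory leaves $\Omega$.

*Example 4.* For $n=1$, the quantity $|f'|^{2\gamma}/(1-W^2)$ is a first integral on $|W|<1$. A neutral trajectory therefore satisfies

$$
W^2=1-\left|\frac{f'(x)}{f'(x_0)}\right|^{2\gamma}.
$$

Take $f'(x)=x^3-2x+2$ and $c=\sqrt{2/3}$. The function $f'$ has a positive local minimum at $c$, and a local maximum at $-c$ with $f'(-c)=f'(2c)$.

If $x_0>2c$, then $W$ stays positive. The trajectory crosses both points where the Hessian is singular and converges to the only critical point. The idealized flow $\dot x=-\operatorname{sign}(f'')f'$ is trapped at $c$. If instead $c<x_0<2c$, the neutral trajectory is periodic. Leaving the manifold can thus carry the search across singular Hessians, but it does not make the dynamics globally convergent.

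## 6. Conclusion.

The Riccati form of the gentlest ascent dynamics is meaningful off the Grassmann manifold, where it can select the Morse index. Its matrix variable remains in every Lyapunov cone that contains its initial value and the Hessians encountered so far. This gives convergence from the neutral start under the sharp Kantorovich condition (4.1), explicit regions of attraction for the standard dynamics, and a discretization that reaches Newton's method with no upper restriction on the step size.

The neutral start requires a dense $n\times n$ matrix, and for the low-rank alternative in Corollary 3.2 we have only a qualitative result. Two questions about constants also remain open. One is whether $\frac8{25}$ in Theorem 4.4 can be raised to $\frac12$ under a full Lipschitz condition. The other is whether convergence, as opposed to invariance of the balls, persists between the radii $2/(\sqrt5\,\omega)$ and $1/\omega$.

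## References

[1] M. T. Chu and M. M. Lin, *Generalized gentlest ascent dynamics methods for high-index saddle points*, SIAM J. Numer. Anal., 63 (2025), pp. 2343–2370.

[2] N. Cohen and I. Lewkowicz, *Convex invertible cones and the Lyapunov equation*, Linear Algebra Appl., 250 (1997), pp. 105–131.

[3] M. S. Daw, *Model for energetics of solids based on the density matrix*, Phys. Rev. B, 47 (1993), pp. 10895–10898.

[4] Q. Du and B. Shi, *Convergence analysis of the discrete constrained saddle dynamics and their momentum variants*, arXiv:2601.22341, 2026.

[5] W. E and X. Zhou, *The gentlest ascent dynamics*, Nonlinearity, 24 (2011), pp. 1831–1842.

[6] N. J. Higham, *Functions of Matrices: Theory and Computation*, SIAM, Philadelphia, 2008.

[7] C. T. Kelley and D. E. Keyes, *Convergence analysis of pseudo-transient continuation*, SIAM J. Numer. Anal., 35 (1998), pp. 508–523.

[8] A. Levitt and C. Ortner, *Convergence and cycling in walker-type saddle search algorithms*, SIAM J. Numer. Anal., 55 (2017), pp. 2204–2227; arXiv:1607.08875.

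[9] Y. Luo, X. Zheng, X. Cheng, and L. Zhang, *Convergence analysis of discrete high-index saddle dynamics*, SIAM J. Numer. Anal., 60 (2022), pp. 2731–2750.

[10] J. M. Ortega, *The Newton–Kantorovich theorem*, Amer. Math. Monthly, 75 (1968), pp. 658–660.

[11] B. Shi, L. Zhang, X. Zheng, and S. Zhu, *Asymptotic stability of high-index saddle dynamics*, arXiv:2611.09049, 2026.

[12] D. Tsuzuki and K. Ohki, *Global convergence of Oja's component flow for general square matrices and its applications*, arXiv:2510.00801, 2025.

[13] W.-Y. Yan, U. Helmke, and J. B. Moore, *Global analysis of Oja's flow for neural networks*, IEEE Trans. Neural Networks, 5 (1994), pp. 674–683.

[14] J. Yin, L. Zhang, and P. Zhang, *High-index optimization-based shrinking dimer method for finding high-index saddle points*, SIAM J. Sci. Comput., 41 (2019), pp. A3576–A3595.

[15] J. Zhao, *Shifted matrix-sign reflectors for prescribed-index eigenspace reflection*, arXiv:2605.24840, 2026.
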